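# Hierarchical solutions of the Sherrington-Kirkpatrick model: Large orders of the critical expansion and their crossover to the continuous limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large orders of the expansion in $\theta=1-T/T_c$ of the replica-symmetry-breaking solutions of the zero-field Sherrington-Kirkpatrick model. The result is uniform in the number $K$ of hierarchies. It covers the discrete solutions found by Janiš and Klíč and the exact solution $K=\infty$. The coefficients of the free energy grow as $(-8/\pi^2)^n\Gamma(n-\frac12)$, with an explicit $K$-dependent amplitude. Hence all these series diverge, and the spin-glass free energy has no analytic continuation through $T_c$. The coefficients of the Edwards-Anderson parameter grow faster, by one power of $n$, in the continuous solution than at any fixed finite $K$. The two laws are joined by an explicit function of $n/K$. At large $n$, any large number of hierarchies reproduces the $n$th coefficient of the free energy, while the Edwards-Anderson parameter requires $K\gg n$.

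## I. Introduction

The free energy of the Sherrington-Kirkpatrick (SK) model is given by Parisi's replica-symmetry-breaking (RSB) scheme [1,2]. No closed form of the solution is known, and much of the analytic information on it comes from expansions in $\theta=1-T$. We set $T_c=1$ and the magnetic field to zero throughout.

Janiš and Klíč [3] solved the scheme with an arbitrary number $K$ of hierarchies to leading order. For the smallest overlap, the overlap increments and the breaking parameters they obtained

$$q\simeq\frac{\theta}{2K+1},\qquad \Delta\chi_l\simeq\frac{2\theta}{2K+1},\qquad m_l\simeq\frac{4(K-l+1)\theta}{2K+1},\qquad l=1,\dots,K. \tag{1}$$

They also found the second order of the largest overlap, the Edwards-Anderson (EA) parameter $Q$. With $\beta=1/T$, it can be written as

$$\beta^2Q\simeq\theta+b_K\theta^2,\qquad b_K=3-\frac{2}{3(2K+1)^2}. \tag{2}$$

Their free energy first depends on $K$ at order $\theta^5$, through a term that decays as $K^{-4}$. At low orders, a few hierarchies thus already come close to the continuous solution.

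High orders have been studied by computer algebra. Crisanti and Rizzo [4] expanded the continuous free energy to order 30 and conjectured that the series diverges; see also Ref. [5]. They gave an argument for divergence in the replica-symmetric case and traced it to the complex singularities of $\ln\cosh x$. They also guessed that the Borel transform of the RSB series has a cut starting at $-\pi^2/8$. The structure of the exact solution has since been established by Zhou [6] near $T_c$ and by Lopatto [7] at all $T<T_c$. We know of no proof of the conjectured divergence, and of no study of large orders as a function of $K$.

Here we ask how many hierarchies are needed to get the $n$th order right. For finite $K$, a *$K$-level solution* means a family of stationary points of the $K$-level free energy, defined for small $\theta>0$, with the leading behavior (1). For $K=\infty$ it means the exact Parisi solution. We show in Sec. II that these solutions exist and have uniquely determined asymptotic expansions

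$$f^K\sim\sum_n f^K_n\theta^n,\qquad Q^K\sim\sum_n Q_n^K\theta^n. \tag{3}$$

Let $L(x)=\coth x-1/x$ be the Langevin function, and put

$$A=\frac{\pi^2}{8},\qquad \omega_n=\frac{\Gamma(n-\frac12)}{\sqrt\pi\,A^{n}},\qquad \mathcal L_{K,n}=(6K+1)\int_0^1L\!\left(\frac{2np(1-p)}{2K+1}\right)dp. \tag{4}$$

The limiting values are $\mathcal L_{\infty,n}=n/3$ and $b_\infty=3$.

**Theorem.** *In zero field, for every $\varepsilon>0$ and as $n\to\infty$,*

$$f_n^K=(-1)^n e^{-Ab_K}\,\omega_n\left[1+O(n^{-1+\varepsilon})\right], \tag{5}$$

$$Q_n^K=A^{-2}n^3\,\mathcal L_{K,n}\,f_n^K\left[1+O(n^{-1/2})\right]. \tag{6}$$

*Both error terms are uniform in $K\in\{0,1,2,\dots,\infty\}$.*

The proof puts the stationarity equations into a form that is uniform in $K$, bounds their coefficients by a solvable majorant, and isolates the dominant contribution with a sum rule. Our handling of factorially divergent series follows Bender [8] and Borinsky [9]. In particular, the factor $e^{-Ab_K}$ is the correction known from their composition rules. We prove the versions we need, because we require Banach-space coefficients and constants independent of $K$.

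## II. RSB solution with $K$ hierarchies

Let the Parisi function $m(q)$ be nondecreasing, with values in $[0,1]$, and equal to one for $q\ge Q$. We set $\tau=\beta^2Q$ and parametrize the interval $[0,Q]$ by $s\in[0,1]$:

$$q=QS(s),\qquad S(s)=\int_0^s v,\qquad S(1)=1,\qquad m=\tau a(s).$$

The Parisi equation and the free energy then read

$$\partial_s\phi+\frac{\tau v}{2}\left(\phi_{xx}+m\phi_x^2\right)=0,\qquad \phi(1,x)=\ln\cosh x, \tag{7}$$

$$-\beta f=\ln2+\frac{\beta^2}{4}+\mathcal P,\qquad \mathcal P=\phi(0,0)-\frac\tau2+\frac{T^2\tau^2}{4}-\frac{T^2\tau^3}{2}J, \tag{8}$$

where $J=\int_0^1aS\,dS$.

For finite $K$ we fix the mesh $\Delta=2/(2K+1)$, the nodes $s_j=(j+\frac12)\Delta$, and the cells $I_0=[0,s_0]$ and $I_j=[s_{j-1},s_j]$, $1\le j\le K$. On $I_j$ the functions $a,v$ take constant values $a_j,v_j$, with $a_0=0$. We write $\Delta_j=\Delta v_j$. Equation (8) is then the free energy of Ref. [3], with smallest overlap $Q\Delta_0/2$, $\Delta\chi_l=Q\Delta_{K+1-l}$ and $m_l=\tau a_{K+1-l}$. For $K=\infty$ we take $\Delta=0$, $v=1$ and $a\in C[0,1]$. In both cases $z=(a,v)$ is measured in the supremum norm and is subject to $\int v=1$.

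The average of a function $F(s,x)$ is $\langle F\rangle_s=\psi(0,0)$, where

$$\partial_u\psi+\tau v\left(\tfrac12\psi_{xx}+m\phi_x\psi_x\right)=0\quad(0<u<s),\qquad \psi(s,x)=F(s,x). \tag{9}$$

We write $\phi_j=\partial_x^j\phi$, and a prime denotes $d/dS=v^{-1}\partial_s$. If $F$ is a polynomial in $\phi_1,\phi_2,\dots$ and $\partial_j=\partial/\partial\phi_j$, Eqs. (7) and (9) give

$$\langle F\rangle'=\frac\tau2\Big\langle\sum_{i,j}\phi_{i+1}\phi_{j+1}\,\partial_i\partial_jF-m\sum_j\sum_{i=1}^{j-1}\binom ji\phi_{i+1}\phi_{j-i+1}\,\partial_jF\Big\rangle. \tag{10}$$

The central quantity is $G(s)=\langle\phi_1^2\rangle_s$. It obeys $G(0)=0$ and

$$G'=\tau\langle\phi_2^2\rangle,\qquad G''=\tau^2\langle\phi_3^2-2m\phi_2^3\rangle,\qquad \langle\phi_2\rangle'=-mG'. \tag{11}$$

For arbitrary bounded complex $a,v$, Eqs. (7) and (9) have unique solutions as formal power series in $\tau$ and $x$. Their coefficients are polynomials in $z$.

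For physical parameters, the resulting series for $\langle F\rangle_s$ and $\phi(0,0)$ are asymptotic expansions, uniformly for bounded $z$. Indeed, when $\tau\le1$, each $\phi_j$ with $j\ge1$ is bounded by a constant depending only on $j$, and Eq. (10) holds (Ref. [10]; Proposition 2.1 and Lemma 2.5 of Ref. [7]). Iterating Eq. (10) expresses $\langle F\rangle_s$ through the values $\phi_j(0,0)$, to any order in $\tau$. Iterating the $x$-derivatives of Eq. (7) at $x=0$ expresses these through derivatives of $\ln\cosh x$. The formal series obey the same recursions.

Since $\ln\cosh x=x^2/2-x^4/12+\cdots$, the lowest orders are

$$G''=\tau^3(4S-2a)+O(\tau^4),\qquad G'''=4\tau^3+O(\tau^4),\qquad G''''=O(\tau^4). \tag{12}$$

The last two relations refer to the interior of a cell.

We next vary the free energy. Put $t=\tau S$ and $g=G-T^2t$. Linearizing Eq. (7) gives

$$\delta\phi(0,0)=\tfrac12\int\left[\langle\phi_2\rangle\,d\,\delta t+G\,\delta(m\,dt)\right].$$

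We integrate by parts, using Eq. (11) and $\langle\phi_2\rangle_1=1-G(1)$, and obtain

$$2\,\delta\mathcal P=-g(1)\,\delta t(1)+\int m\,d(g\,\delta t)+\int g\,\delta m\,dt. \tag{13}$$

This identity also holds for formal series. For strictly ordered parameters the stationarity equations are therefore

$$g(s_j)=0\quad(0\le j\le K),\qquad \int_{I_j}g\,dS=0\quad(1\le j\le K). \tag{14}$$

For $K=\infty$ they are replaced by $g\equiv0$.

Equations (14) become degenerate as $K$ grows, so we rewrite them. Let $r\in[0,1]$ be the affine coordinate on $I_j$. For $j\ge1$ define

$$\alpha_j=\frac6{\tau^3}\int_0^1G''r(1-r)\,dr,\qquad \mu_j^+=\frac3{\tau^3}\int_0^1G'''r^2(1-r)\,dr,\qquad \mu_j^-=\frac3{\tau^3}\int_0^1G'''r(1-r)^2dr. \tag{15}$$

On $I_0$ put $\alpha_0=0$ and $\mu_0^+=\frac38\tau^{-3}\int_0^1G'''(1-r^2)\,dr$. Let $\gamma_j$ be the slope, with respect to $S$, of the chord of $G$ over $I_j$. A bar denotes the mean over a cell. Integration by parts gives, for $j\ge1$,

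$$\begin{aligned}
\tau^3\alpha_j&=6\Delta_j^{-2}\left[G(s_{j-1})+G(s_j)-2\bar G_j\right],\\
\tfrac13\tau^3\Delta_j^2\mu_j^+&=G'(s_j)-\gamma_j-\tfrac12\tau^3\Delta_j\alpha_j,\\
\tfrac13\tau^3\Delta_j^2\mu_j^-&=G'(s_{j-1})-\gamma_j+\tfrac12\tau^3\Delta_j\alpha_j.
\end{aligned} \tag{16}$$

The second line also holds for $j=0$, because $G''(0)=0$. Finally, let

$$\nu_j=\sum_{i=j}^{K-1}\left(v_{i+1}^2\mu_{i+1}^--v_i^2\mu_i^+\right),\qquad 0\le j<K. \tag{17}$$

Set $E=(\alpha_1,\dots,\alpha_K,\nu_0,\dots,\nu_{K-1})$ for finite $K$, and $E=\tau^{-3}G''$ for $K=\infty$. Since $G'$ is continuous, $E=0$ says that the trapezoidal rule for $G$ is exact on $I_1,\dots,I_K$ and that all chords have the same slope. Hence Eqs. (14) are equivalent to

$$E(\tau,z)=0,\qquad T^2=G(1)/\tau. \tag{18}$$

The first equation does not contain the temperature.

By Eq. (12),

$$E(0,z)=\left(4\bar S_j-2a_j,\ v_K^2-v_j^2\right), \tag{19}$$

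and $E(0,z)=4s-2a$ for $K=\infty$. These expressions vanish at the point $z_0$ given by $v=1$ and $a_j=2j\Delta$, or $a=2s$, which reproduces Eq. (1). The derivative $\partial_zE(0,z_0)$ has an inverse bounded uniformly in $K$. Indeed, the differences $\delta v_K-\delta v_j$ control $\delta v$ because $\int\delta v=0$, and the first component then controls $\delta a$. Thus $E=0$ has a unique formal solution $z(\tau)=z_0+O(\tau)$.

It remains to connect this series with actual solutions. Equations (11) and (12) give $G(1)/\tau=1-2\tau+c(z)\tau^2+O(\tau^3)$, with a polynomial $c$. Substituting $\tau=\theta+y\theta^2$ turns the second equation in (18) into $c(z)-1-2y+O(\theta)=0$. For fixed finite $K$, the system for $(y,z)$ is a continuous $O(\theta)$ perturbation of a system with a nondegenerate zero. Brouwer's theorem therefore provides a $K$-level solution for all small $\theta>0$.

For $K=\infty$ we use two known facts. The Parisi measure has support $[0,Q]$, a smooth density below $Q$, and an atom at $Q$ (Ref. [6]; Theorem 1.1 of Ref. [7]). Moreover, $g=0$ on its support (Theorem 5 of Ref. [10]). Thus $\langle\phi_2^2\rangle=T^2$ and $G''=0$. At $s=1$ we get $T^2\le\langle\phi_2\rangle_1=1-Q$, so $\tau\to0$ as $\theta\to0$. Also

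$$m=\frac{\langle\phi_3^2\rangle}{2\langle\phi_2^3\rangle}=O(\tau).$$

Here the numerator vanishes at $s=0$ and has derivative $O(\tau)$, while $\langle\phi_2^3\rangle\ge T^3$. So $a$ is bounded, and Eq. (12) gives $z\to z_0$.

In all cases a $K$-level solution satisfies $E=0$ with $\tau\to0$ and $z\to z_0$. Let $\hat z$ be the formal solution truncated before order $k$. Subtracting the equations for $z$ and $\hat z$ gives $\|z-\hat z\|\le C\tau^k+o(1)\|z-\hat z\|$. The formal solution is therefore the asymptotic expansion of $z$, and Eqs. (18) and (8) yield the expansions (3). From now on all series are formal.

## III. Factorial bounds near the critical temperature

We assign weight $j$ to $\phi_j$ and denote the coefficient of $\tau^n$ by $[\tau^n]$. A superscript $0$ means that $a$ is set to zero. In upper bounds we put $\omega_0=1$ and read $n$ as $\max(n,1)$.

**Lemma 1.** *Let $F$ be a monomial in the $\phi_j$, $j\ge1$, of weight $k$ and degree $d\ge2$, and let $\varepsilon>0$. Uniformly for complex $a,v$ with $\|a\|\le3$, $\|v-1\|\le\frac12$ and $\int v=1$,*

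$$\left|[\tau^n]\langle F\rangle_s\right|\le\frac{Cn^{k+\varepsilon}\omega_n}{1+n(1-s)},\qquad \left|[\tau^n]\left(\langle F\rangle_s-\langle F\rangle_s^0\right)\right|\le\frac{Cn^{k-1+\varepsilon}\omega_n}{1+n(1-s)}. \tag{20}$$

*Proof.* Let $P_t=\exp(\frac t2\partial_x^2)$. We write $X\ll Y$ if each coefficient of $Y$ bounds the modulus of the corresponding coefficient of $X$. Wick's rule reads

$$P_t(XY)=P_tX\star_tP_tY,\qquad X\star_tY=\sum_{i\ge0}\frac{t^i}{i!}\,\partial_x^iX\,\partial_x^iY.$$

In particular, $P_tX\cdot P_tY\ll P_t(XY)$ for series with nonnegative coefficients.

The functions $\tilde\phi=P_{\tau S}\phi$ and $\tilde\psi=P_{\tau S}\psi$ satisfy

$$\begin{aligned}
\tilde\phi(s)&=P_\tau\ln\cosh+\frac{\tau^2}2\int_s^1va\;\tilde\phi_x\star_{\tau S}\tilde\phi_x,\\
\tilde\psi(u)&=\tilde\psi(s)+\tau^2\int_u^sva\;\tilde\phi_x\star_{\tau S}\tilde\psi_x.
\end{aligned} \tag{21}$$

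Here $\tilde\psi(s)$ is a $\star$-product of derivatives of $\tilde\phi(s)$, and $\langle F\rangle_s=\tilde\psi(0,0)$. All operations in Eq. (21) have nonnegative coefficients.

Put $\sigma(s)=s+\frac12\min(s,1-s)$. The assumptions imply $|S|\le\sigma$ and $|va|\le9\,d\sigma/ds$. Hence $\langle F\rangle_s$ is majorized by the corresponding average, taken at time $\sigma(s)$, in a comparison problem. This problem has $v=1$, constant $m=M=9\tau$, and terminal value $\ln\sec x$. The majorization holds separately in each degree in $a$, so we keep $M$ as an independent variable for now.

The comparison problem is solved by the Cole-Hopf transformation. Its solution $\varphi$ has nonnegative coefficients and obeys $e^{M\varphi}=P_t\sec^M$, where now $t=\tau(1-\sigma)$. Its averages equal $e^{-M\varphi(0,0)}P_{\tau\sigma}(Fe^{M\varphi})(0)$ and also have nonnegative coefficients. Consequently,

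$$\varphi_x\ll\varphi_xe^{M\varphi}=P_t(\tan\cdot\sec^M),$$

and the average is majorized by $P_{\tau\sigma}(F\,P_t\sec^M)(0)$.

Let $e_p(x)=(1-2x/\pi)^{-p}$. We have $\tan\ll Ce_1$ and $\ln\sec\ll C\ln e_1$. For $\delta>0$ we also have $(\ln e_1)^i/i!\ll\delta^{-i}e_\delta$, so $\sec^M\ll e_\delta/(1-CM)$, with $C$ depending on $\delta$. Keep one factor of $F$ separate, say of weight $k_1$, and merge all the others by Wick's rule. The average is then majorized by

$$\frac{C\,Y_{p,p'}(\sigma)}{(1-CM)^{d+1}},\qquad Y_{p,p'}(\sigma)=\left(P_\tau e_p\star_{\tau\sigma}P_\tau e_{p'}\right)(0), \tag{22}$$

with $p=k_1+\delta>1$ and $p'=k-k_1+d\delta>1$.

At $\sigma=1$ we have $Y_{p,p'}=P_\tau e_{p+p'}(0)$. Its $n$th coefficient is

$$\binom{2n+p+p'-1}{2n}\left(\frac2\pi\right)^{2n}(2n-1)!!=O(n^{p+p'}\omega_n).$$

Furthermore, $\partial_\sigma Y_{p-1,p'-1}$ is a positive constant times $\tau Y_{p,p'}$. Therefore $\int_0^1Y_{p,p'}\,d\sigma$ has coefficients $O(n^{p+p'-1}\omega_n)$.

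Both estimates survive multiplication by the convergent series $(1-CM)^{-d-1}$. The coefficients of (22) increase with $\sigma$, so each is bounded both by its value at $\sigma=1$ and by $(1-\sigma)^{-1}$ times its integral. Since $1-\sigma\ge(1-s)/2$, the choice $\delta=\varepsilon/(d+1)$ proves the first bound. Terms of positive degree in $M$ carry an extra factor $\tau$, which proves the second. ∎

Each application of Eq. (10) supplies a factor $\tau$, raises the weight by two, and does not lower the degree. Inside the cells we therefore have, for $0\le j\le4$,

$$\left|[\tau^n]G^{(j)}\right|\le\frac{Cn^{2+j+\varepsilon}\omega_n}{1+n(1-s)},\qquad \left|[\tau^n](G-G^0)^{(j)}\right|\le\frac{Cn^{1+j+\varepsilon}\omega_n}{1+n(1-s)}. \tag{23}$$

For $K=\infty$ we need only $j\le2$. The profile $[1+n(1-s)]^{-1}$ has integral $\ln(n+1)/n$. If $n>K$, the sum of its maxima over all cells is $O(\ln(n+1))$.

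To keep track of such estimates, put $N=\min(n,K+1)$. A family of series indexed by $K$ belongs to the class $\mathcal C(p,l)$, $l\ge0$, if its coefficients are

$$O(n^{p+\varepsilon}N^l\omega_n)$$

for every $\varepsilon>0$, uniformly in $K$. If the series depends on a parameter $z$, its coefficients must be holomorphic and obey this bound on a complex ball of fixed radius about $z_0$. We start with $\|z-z_0\|\le\frac12$.

Multiplication by $\tau$ lowers $p$ by one. Division by $\tau$, when possible, raises it by one. Also

$$\mathcal C(p,l+1)\subset\mathcal C(p+1,l),\qquad \Delta^2\,\mathcal C(p,l+2)\subset\mathcal C(p,l).$$

The following rules are proved in Appendix A.

**Lemma 2.** *Each class is closed under products. Moreover:*

*(a) If $H(\tau,z)$ and $z(\tau)=z_0+O(\tau)$ belong to $\mathcal C(p,l)$, then*

$$H(\tau,z(\tau))-H(\tau,z_0)-\partial_zH(0,z_0)[z(\tau)-z_0]\in\mathcal C(p-1,l).$$

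*(b) Let $H\in\mathcal C(p,l)$ and $H(0,z_0)=0$, and let $\partial_zH(0,z_0)$ have a uniformly bounded inverse. Then the formal solution $z(\tau)=z_0+O(\tau)$ of $H=0$ belongs to $\mathcal C(p,l)$.*

*(c) If $H(\tau)\in\mathcal C(p,l)$, then $H(\theta+y\theta^2)\in\mathcal C(p,l)$ as a series in $\theta$, uniformly for bounded complex $y$. Suppose also that $H_n=(-1)^nc_n\omega_n[1+O(n^{-\eta})]$, where $0<\eta\le1$ and $c_{n-j}/c_n=1+O(j/n)$ for $j\le n/2$. Then*

$$[\theta^n]H(\theta+y\theta^2)=e^{-Ay}H_n[1+O(n^{-\eta})].$$

## IV. Large orders of the solution

We first bound the order parameters. In Eq. (17), one more integration by parts gives

$$\nu_j=v_K^2\mu_K^+-v_j^2\mu_j^+-\frac{3\Delta}{2\tau^3}\sum_{i=j+1}^Kv_i^3\int_0^1G''''r^2(1-r)^2dr. \tag{24}$$

Equations (15), (23) and (24) bound $[\tau^n]E$ by $Cn^{8+\varepsilon}\omega_n$ for every $K$.

For $n>K$ we use Eq. (16) instead. The values of $G'$ cancel in each term of Eq. (17). What remains is at most $C\Delta^{-3}\sum_j\sup_{I_j}|[\tau^{n+3}]G|$, and this also bounds the coefficients of $\alpha_j$. Together the two estimates show $E\in\mathcal C(5,3)$. Lemma 2(b) gives

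$$z(\tau)\in\mathcal C(5,3). \tag{25}$$

This growth is too fast for a direct substitution into $T^2=G(1)/\tau$. We therefore derive an expression for the temperature whose first coefficients depend only weakly on $z$.

Define $\kappa=6\bar S_jr(1-r)$ on $I_j$ for $j\ge1$, and $\kappa=0$ on $I_0$. For $K=\infty$ put $\kappa=s$. Let

$$U=\int_0^1\kappa\,G''\,dS. \tag{26}$$

For finite $K$ we have $U=\tau^3\sum_j\bar S_j\Delta_j\alpha_j$. Thus $U$ vanishes on the solution, as it also does for $K=\infty$. We estimate $U$ by Eq. (23), directly if $n\le K$ and through the first line of Eq. (16) if $n>K$. This gives $U\in\mathcal C(2,1)$ and $U-U^0\in\mathcal C(1,1)$.

Next consider $D=\int_0^1(S-\kappa)G''dS$, which is zero for $K=\infty$. For finite $K$, integration by parts yields

$$D=\frac{\Delta_0^3}{16}\int_{I_0}(1-r^2)G'''dr+\sum_{j=1}^K\frac{\Delta_j^3}{2}\int_{I_j}\left[r(1-r)G'''+\bar S_jr^2(1-r)^2G''''\right]dr. \tag{27}$$

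Each fixed coefficient of $D/\Delta^2$ is therefore bounded uniformly in $K$. By Eq. (12),

$$D=\tfrac13\Delta^2\tau^3\!\int_0^1v^3ds+O(\tau^4),\qquad U+D=\tau^3\left(\tfrac43-2J\right)+O(\tau^4).$$

We also have the exact relations

$$U+D=G'(1)-G(1),\qquad G'(1)=\tau\left[1-2G(1)+\langle\phi_1^4\rangle_1\right].$$

Duhamel's formula for Eq. (9) gives the last average:

$$\begin{aligned}
\langle\phi_1^4\rangle_1&=P_\tau\tanh^4(0)+\tau^2\int_0^1a\,\left\langle\phi_1\,\partial_xP_{\tau(1-S)}\tanh^4\right\rangle dS\\
&=P_\tau\tanh^4(0)+12J\tau^4+O(\tau^5).
\end{aligned} \tag{28}$$

Indeed, the leading part of the bracket is the mean of $x[4x^3+12\tau(1-S)x]$ over a Gaussian of variance $\tau S$, which is $12\tau^2S$.

We now form the combination

$$V=\frac{G(1)+U}{\tau}+2G(1)+6\tau U=1+\langle\phi_1^4\rangle_1-\frac D\tau+6\tau U. \tag{29}$$

The first expression shows that $V\in\mathcal C(3,1)$, and that $V=(1+2\tau)T^2$ on the solution. This is the required sum rule. In the second expression the terms proportional to $J\tau^4$ cancel. Hence

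$$V=1+\tau^2\Big(3-\frac{\Delta^2}{3}\int_0^1v^3ds\Big)+\sum_{i=3,4}\tau^i\left[C_i+\Delta^2B_i(z)\right]+\tau^5\tilde V(\tau,z). \tag{30}$$

Here the $C_i$ are constants, the $B_i$ are holomorphic and uniformly bounded, and $\tilde V\in\mathcal C(8,1)$.

We claim that replacing $z(\tau)$ by $z_0$ in Eq. (30) changes $V$ only by a series in $\mathcal C(2,1)$. Apply Lemma 2(a) and Eq. (25) to each term.

- The derivative of $\int v^3$ at $v=1$ vanishes, because $\int v$ is fixed. The $\tau^2$ term thus changes by an element of $\tau^2\Delta^2\mathcal C(4,3)\subset\mathcal C(2,1)$.
- The terms with $i=3,4$ change by elements of $\tau^3\Delta^2\mathcal C(5,3)\subset\mathcal C(2,1)$.
- Since $z\in\mathcal C(7,1)$, the last term changes by an element of $\tau^5\mathcal C(7,1)\subset\mathcal C(2,1)$.

At $z_0$, the terms $2G(1)$ and $6\tau U$ in Eq. (29) belong to $\mathcal C(2,1)$. So does the change caused by setting $a=0$ in the first term. We conclude that

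$$(1+2\tau)T^2-\frac{G^0(1)+U^0}{\tau}\in\mathcal C(2,1), \tag{31}$$

with $G^0$ and $U^0$ evaluated at $v=1$.

The remaining quantity is a Gaussian expectation. Appendix B shows that

$$[\tau^n]\left(G^0(1)+U^0\right)=(-1)^{n-1}\frac{2n^2}{A}\,\mathcal L_{K,n}\,\omega_n\left[1+O(n^{-1/2})\right]. \tag{32}$$

The function $L$ is increasing and concave, and $L(x)$ is comparable to $\min(x,1)$. Hence $\mathcal L_{K,n}$ is comparable to $N$, and $1-j/n\le\mathcal L_{K,n-j}/\mathcal L_{K,n}\le1$. In particular, the remainder in Eq. (31) has relative size $O(n^{-1+\varepsilon})$.

Along the solution, $\theta=\Theta(\tau):=1-\sqrt{V/(1+2\tau)}$. Equation (30) gives $\Theta=\tau-b_K\tau^2+\cdots$ with $b_K=3-\Delta^2/6$, in agreement with Eq. (2). Lemma 2(a), Eqs. (31) and (32), and $\omega_{n+1}=(n-\frac12)\omega_n/A$ give

$$\Theta_n=(-1)^{n-1}A^{-2}n^3\mathcal L_{K,n}\,\omega_n\left[1+O(n^{-1/2})\right]. \tag{33}$$

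To invert this series, put $\tau=\theta+y\theta^2$ and solve

$$\theta^{-2}\left[\Theta(\theta+y\theta^2)-\theta\right]=0.$$

The left side belongs to $\mathcal C(5,1)$ by Lemma 2(c), and equals $y-b_K$ at $\theta=0$. Parts (b) and (a) of Lemma 2 then give

$$y(\theta)\in\mathcal C(5,1),\qquad \tau(\theta)+\Theta(\theta+b_K\theta^2)\in\mathcal C(2,1).$$

Since $Q=(1-\theta)^2\tau$, part (c) yields

$$Q_n^K=(-1)^ne^{-Ab_K}A^{-2}n^3\mathcal L_{K,n}\,\omega_n\left[1+O(n^{-1/2})\right]. \tag{34}$$

We turn to the free energy. For $a=0$ we have $\phi^0(0,0)=P_\tau\ln\cosh(0)$. By Eq. (B1), its coefficients are $(-1)^{n-1}\omega_n[1+O(1/n)]$. Let $G_{ua}$ denote $G$ computed with $ua$ in place of $a$. The variation formula and Eq. (23) give

$$\phi(0,0)-\phi^0(0,0)=\frac{\tau^2}{2}\int_0^1du\int_0^1a\,G_{ua}\,dS\ \in\ \mathcal C(-1,0). \tag{35}$$

Regard $\mathcal P$ as a series in $\theta$ with parameter $Z=(y,z)$ near $Z_0=(b_K,z_0)$. It belongs to $\mathcal C(0,0)$. The solution $Z(\theta)$ belongs to $\mathcal C(8,0)$, by Eq. (25) and Lemma 2(a,c).

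Write $Z=\hat Z+\theta^9\Xi$, where $\hat Z$ is a polynomial of degree at most eight and $\Xi\in\mathcal C(17,0)$. By Eq. (13), $\partial_Z\mathcal P$ vanishes on the solution. Taylor's formula therefore gives

$$\mathcal P(\theta,\hat Z)-\mathcal P(\theta,Z)=\theta^{18}\int_0^1(1-u)\,\partial_Z^2\mathcal P(\theta,Z-u\theta^9\Xi)[\Xi,\Xi]\,du.$$

By Cauchy's estimate on a smaller ball and Lemma 2, the integral is in $\mathcal C(17,0)$. The difference is thus in $\mathcal C(-1,0)$.

As $\hat Z$ is a polynomial with uniformly bounded coefficients, Lemma 2(a) shows that $\mathcal P(\theta,\hat Z)-\mathcal P(\theta,Z_0)$ is in $\mathcal C(-1,0)$ too. Using Eq. (35) and Lemma 2(c), we arrive at

$$[\theta^n]\,\mathcal P(\theta,Z(\theta))=(-1)^{n-1}e^{-Ab_K}\omega_n\left[1+O(n^{-1+\varepsilon})\right].$$

Equation (8) now gives Eq. (5), and Eq. (34) becomes Eq. (6). This completes the proof of the theorem. ∎

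## V. Properties of the large orders and the continuous limit

The series (3) have zero radius of convergence for every $K$. In particular, no function holomorphic near $T=1$ agrees with the exact SK free energy on an interval below $T_c$. The Borel transform $\sum f_n^K\zeta^n/n!$ has radius of convergence $\pi^2/8$. Its coefficients eventually alternate in sign, so Pringsheim's theorem places a singularity at $\zeta=-\pi^2/8$. This proves the divergence conjectured in Ref. [4] for $f$ and $Q$, and confirms the position guessed there for the start of the cut.

For the free energy, Eq. (5) gives

$$\frac{f_n^K}{f_n^\infty}=\exp\left(\frac{\pi^2}{12(2K+1)^2}\right)\left[1+O(n^{-1+\varepsilon})\right]. \tag{36}$$

The ratio tends to one whenever $n$ and $K$ both tend to infinity, however slowly $K$ grows. At fixed $K$ it does not, so the series for $f^K-f^\infty$ diverges as well. The limiting relative error decays as $K^{-2}$, in contrast with the $K^{-4}$ found at fifth order in Ref. [3]. It is fixed entirely by the second-order coefficient (2) of the EA parameter.

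For the EA parameter, the limits $n\to\infty$ and $K\to\infty$ give different laws:

$$\frac{Q_n^K}{f_n^K}\simeq\frac{64}{\pi^4}\times\begin{cases}(6K+1)\,n^3,&K\text{ finite and fixed},\\[2pt] n^4/3,&K=\infty.\end{cases} \tag{37}$$

Thus $Q_n^K/Q_n^\infty\to0$ for every fixed finite $K$. If $n,K\to\infty$ with $n/K\to x\in[0,\infty]$, then

$$\frac{Q_n^K}{Q_n^\infty}\longrightarrow\Phi(x)=\frac{18}{x}\int_0^1L\big(xp(1-p)\big)\,dp, \tag{38}$$

with $\Phi(0)=1$ and $\Phi(\infty)=0$. For small $x$ we have $\Phi(x)=1-x^2/350+O(x^4)$, and for large $x$ we have $\Phi(x)\simeq18/x$. Because $L(x)<x/3$, we have $\Phi(x)<1$ for every $x>0$. Consequently, as $n\to\infty$, the ratio $Q_n^K/Q_n^\infty$ tends to one if and only if $K/n\to\infty$.

The origin of the crossover is visible in Eq. (23). The $n$th order of $G$ is peaked in a layer of width $1/n$ below the largest overlap. The discrete scheme probes this layer with mesh $\Delta\simeq1/K$. The Langevin function is the error of the trapezoidal rule for an exponential profile, suitably normalized.

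As an independent check, inserting Eq. (12) of Ref. [4] into its Eq. (11) gives

$$Q^\infty=\theta+\theta^2-\theta^3+2.5\,\theta^4-17.1\,\theta^5+107.7\,\theta^6+\cdots.$$

Our result for $K=\infty$ is asymptotically equivalent to

$$Q_n^\infty\simeq(-1)^n\,\frac{e^{-3A}}{3\sqrt\pi}\,\frac{\Gamma(n+\frac72)}{A^{n+2}}.$$

For $n=4,5,6$ this gives $2.5$, $-15.0$ and $103$. The closeness at such low orders depends on writing the power of $n$ inside the gamma function.

## VI. Conclusions

We have obtained the large-order behavior, including amplitudes, of the critical expansions of the free energy and the EA parameter of the zero-field SK model. The result holds uniformly from the replica-symmetric solution to the exact one. The exponential rate of the divergence is the same at all levels. The number of hierarchies enters the free energy only through a constant factor. For the EA parameter it changes the power of $n$, and the continuous law is reached only for $K\gg n$.

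For finite $K$ our statements concern the branch (1) and do not exclude other stationary points. The uniformity in $K$ refers to the coefficients; we have not proved it for the interval of temperatures on which the discrete solutions exist. Nor have we shown that the series can be summed to the solutions, or located the more distant singularities of their Borel transforms.

## Appendix A: Operations on factorially divergent series

We prove Lemma 2. Fix $\varepsilon$, and let $w_n=n^{p+\varepsilon}N^l\omega_n$ and $W=\sum_{n\ge1}w_n\tau^n$. All constants below are independent of $K$. The basic estimate is

$$\sum_{j=1}^{n-1}w_jw_{n-j}\le Cw_{n-1}\le C'w_n/n. \tag{A1}$$

To see this, take $j\le n/2$. Then $w_{n-j}/\omega_{n-j}\le Cw_{n-1}/\omega_{n-1}$ and $w_j\le j^c\omega_j$ for some fixed $c\ge0$. The products $\omega_j\omega_{n-j}$ decrease in $j$ on this range, and for fixed $j$ they are $O(n^{1-j}\omega_{n-1})$. Splitting the sum at a fixed $j>c+2$ gives Eq. (A1).

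Closure under products follows at once. Equation (A1) also gives $W^k\ll(C\tau)^{k-1}W$. Since any geometric sequence is $O(w_n)$, one more use of Eq. (A1) shows that, for every fixed $B>0$,

$$[\tau^n]\sum_{k\ge2}B^kW^k=O(w_n/n). \tag{A2}$$

For (a), expand $H=\sum_{i,k}\tau^iH_{ik}[z-z_0,\dots,z-z_0]$ in symmetric $k$-linear maps. Cauchy's estimate and polarization give $\|H_{ik}\|\le C^{k+1}w_i$. The remainder in (a) consists of the terms with $i=0$, $k\ge2$, and those with $i\ge1$, $k\ge1$. It is majorized by a series of the form (A2).

For (b), the same expansion shows that $z-z_0$ is majorized by the solution $Y=O(\tau)$ of

$$Y=\frac{C(W+Y^2)}{1-CY}.$$

By the analytic implicit function theorem, $Y$ is a convergent power series in $W$ without constant term. Equation (A2) gives $Y_n=O(w_n)$.

For (c), we use

$$[\theta^n]H(\theta+y\theta^2)=\sum_{j\le n/2}\binom{n-j}{j}y^jH_{n-j},\qquad \binom{n-j}{j}\frac{\omega_{n-j}}{\omega_n}=\frac{A^j}{j!}\prod_{i=0}^{j-1}\frac{n-j-i}{n-i-\frac32}.$$

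The product lies between $0$ and $2$ and equals $1+O(j^2/n)$. Summing over $j$ proves both assertions.

## Appendix B: The Gaussian contribution

We prove Eq. (32). The partial-fraction expansion of the tangent gives

$$\tan x=\sum_{i\text{ odd}}t_ix^i,\qquad t_i=2\left(\frac2\pi\right)^{i+1}\left[1+O(3^{-i})\right]. \tag{B1}$$

We also use $(2/\pi)^{2n}(2n-1)!!=(n-\frac12)\omega_n$.

For $a=0$ and $v=1$,

$$G^0(s)=\mathbb E\tanh(\sqrt\tau\,\xi_1)\tanh(\sqrt\tau\,\xi_2),$$

where $\xi_1,\xi_2$ are standard Gaussians with correlation $s$. Take a uniformly random pairing of $2n$ points, $i$ of one color and $j=2n-i$ of another. Let $X_i$ count the pairs with two colors. Wick's theorem gives $\mathbb E\,\xi_1^i\xi_2^j=(2n-1)!!\,\mathbb E\,s^{X_i}$. Hence

$$[\tau^n]\left(G^0(1)+U^0\right)=(-1)^{n-1}(2n-1)!!\sum_{i\text{ odd}}t_it_{2n-i}\,\mathbb E\lambda_{X_i}, \tag{B2}$$

where $1\le X_i\le n$ and

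$$\lambda_k=1+k(k-1)\int_0^1\kappa(s)s^{k-2}ds.$$

We compare $\lambda_k$ with $\lambda(k)=(6K+1)L\big(k/(2K+1)\big)$. For $K=\infty$ both equal $k$. For finite $K$ we claim

$$|\lambda_k-\lambda(k)|\le C\min\{1,(K+1)^2/k\}. \tag{B3}$$

For the first bound we may assume $k\ge2$. Put $u=1-s$, and let $\Pi(u)$ be the $\Delta$-periodic function equal to $6(u/\Delta)(1-u/\Delta)$ on $[0,\Delta]$. Then $\kappa=j\Delta\,\Pi$ on $I_j$. Since $\Pi\le\min(\frac32,6u/\Delta)$, we get $|\kappa-\Pi|\le(u+\Delta/2)\Pi\le5u$. Replacing $\kappa$ by $\Pi$ therefore changes $\lambda_k$ by at most $5$.

The probability densities $(k-1)(1-u)^{k-2}\mathbf 1_{u<1}$ and $ke^{-ku}$ differ by $O(1/k)$ in $L^1(0,\infty)$. Thus

$$\lambda_k=k^2\int_0^\infty\Pi(u)e^{-ku}du+O(1)=\frac6\Delta L\!\left(\frac{k\Delta}{2}\right)+O(1)=\lambda(k)+O(1).$$

For the second bound, the first line of Eq. (16) gives

$$\lambda_k=1+\sum_{j=1}^K6j\left(s_{j-1}^k+s_j^k-\frac2\Delta\int_{I_j}s^kds\right)=6K+1+O\!\left(\frac{(K+1)^2}{k}\right).$$

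Here we used $\sum_{j<K}s_j^k\le\Delta^{-1}\int_0^1s^kds$. The function $\lambda(k)$ obeys the same estimate, because $0\le1-L(x)\le1/x$. This proves Eq. (B3). In particular, $|\lambda_k-\lambda(k)|\le CNk^{-1/2}$ for $k\le n$.

Counting pairs gives, for $n\ge2$,

$$k_i:=\mathbb EX_i=\frac{ij}{2n-1}\ge\frac{\min(i,j)}2,\qquad \mathbb EX_i(X_i-1)=\frac{i(i-1)j(j-1)}{(2n-1)(2n-3)}.$$

Therefore $\operatorname{Var}X_i\le Ck_i$. Chebyshev's inequality and $X_i\ge1$ then imply $\mathbb EX_i^{-1/2}\le Ck_i^{-1/2}$.

The function $\lambda$ is increasing and concave, with $\lambda(0)=0$ and $\lambda(n)\le CN$. Hence $|\lambda(k)-\lambda(k_i)|\le CN|k-k_i|/k_i$. Combining these estimates, we obtain

$$\mathbb E\lambda_{X_i}=\lambda(k_i)+O\!\left(Nk_i^{-1/2}\right).$$

The errors sum to $O(Nn^{1/2})$ over the $n$ odd values of $i$.

With $p=i/2n$, we have $k_i=2np(1-p)[1+O(1/n)]$. The function $p\mapsto\lambda(2np(1-p))$ has total variation $O(N)$, so the Riemann sum gives $\sum_i\lambda(k_i)=n\mathcal L_{K,n}+O(N)$. The corrections $O(3^{-i})$ in Eq. (B1) contribute a further $O(N)$ to this sum. Inserting these results into Eq. (B2), and using $4(2/\pi)^2=2/A$, proves Eq. (32).
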